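# Sparsity is Sufficient for Local Instability of Random Average-Reward Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Xie, Chen and Wang gave policies that come within $O(1/\sqrt N)$ of the LP upper bound of an $N$-armed restless bandit without assuming the Global Attractor Property (GAP). We show that on a typical sparse instance this order cannot be improved, and that no priority policy attains it. Let each arm have $n$ states, Dirichlet$(\theta)$ transition rows and independent rewards with a log-Lipschitz density, and let the budget be random. If $\theta\le n^{-1-\varepsilon}$, then with probability tending to one as $n\to\infty$, the optimal reward is $\Theta(1/\sqrt N)$ below the LP bound, GAP fails, and every priority policy has optimality gap $\Omega(1/\log N)$. If $\theta\ge n^{-1+\varepsilon}$, GAP holds with probability tending to one. In the sparse regime, adding restarts that make every policy mix in $O(\tau)$ steps restores local stability only with probability $\tau^{-\Theta(\tau)}$.

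## 1. Introduction

In a restless bandit (RB) problem [1], a controller runs $N$ copies of a two-action Markov decision process, called arms, and must activate exactly $\alpha N$ of them at each step. Policies are measured against a linear programming (LP) relaxation. The classical policies rank the states in a fixed priority order [1, 2, 3]. Their guarantees require the Global Attractor Property (GAP), which says that the mean-field dynamics converges to the LP optimum.

Hong, Xie, Chen and Wang [4] removed this requirement. Their focus-set policies come within $O(1/\sqrt N)$ of the LP bound whenever the optimal single-armed policy induces an aperiodic unichain. On a non-degenerate instance with a uniform global attractor, however, priority policies already have an exponentially small gap [5, 6], and such instances have seemed to be the rule. Among uniformly random seven-state instances, fewer than one in a million are non-indexable or violate GAP for the Whittle index policy (Gast, Gaujal and Yan, as reported in [4, Section 8.2]).

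One experiment in [4] points the other way. With ten states and sparse Dirichlet$(0.05)$ transition rows, about 20% of the instances are *locally unstable*, which rules out GAP. The experiment does not show whether this effect survives in larger state spaces. This leads to our question: *Are focus-set policies and the $1/\sqrt N$ rate needed only on exceptional instances, or on almost all sparse ones?*

### 1.1. Our contributions

**Answer to the question.** We prove a zero–one law for the Dirichlet kernels of [4]. With $n$ states, the probability of local instability tends to one if $\theta\le n^{-1-\varepsilon}$ (Theorem 1), and to zero if $\theta\ge n^{-1+\varepsilon}$ (Theorem 3). On almost all sparse instances, therefore, the policies of [4] approach the LP bound at the best possible order, while no priority policy has any polynomial rate.

**Role of mixing.** The phenomenon does not depend on slow mixing. If arms restart with probability $1/\tau$ per step, the mixing time is independent of $n$, yet the probability of local stability is only $\tau^{-\Theta(\tau)}$ (Theorem 2).

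**Proof techniques.** Stability is decided at one state, which the LP selects after seeing the whole instance. We handle this selection through an exact formula for the conditional law of the *action labels* given the LP solution. Instability is equivalent to a certain power series having a zero in the unit disc, and a metric entropy bound shows that very few labelings avoid a zero. The result is a meta-theorem that holds for arbitrary kernels.

### 1.2. Paper organization

Section 2 reviews related work, Section 3 sets up the problem, and Section 4 states the main results. Section 5 proves the meta-theorem. Sections 6–8 prove Theorems 1–3, and Section 9 concludes.

## 2. Related work

**Related work on GAP and local stability.** Individual counterexamples to GAP appear in [2, 5, 7]. Hong et al. [8] achieve an exponentially small gap on locally stable instances, and prove an $\Omega(1/\sqrt N)$ gap to the LP bound on regular unstable ones. Local stability is also assumed in the recent $O(1/N)$ bound for weakly-coupled MDPs [9]. These results say what happens in each case, whereas we determine which case occurs. To our knowledge, the frequency of instability has previously been studied only numerically [4, 5].

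**Related work on techniques.** Our change of variables is of Kac–Rice type and resembles those used to analyze the simplex method on random inputs [10, 11]. Dadush and Huiberts [12] use log-Lipschitz densities in that setting. The probability that a power series with Gaussian coefficients has no zero in a disc is studied in [13, 14]. Our coefficients are discrete and dependent, and we use Maurey's sampling argument [15] instead.

## 3. Problem setup

### 3.1. Restless bandit problem

An arm has state space $[n]$, actions $\{0,1\}$, reward function $r$ and kernel $P$. All entries of $P$ are positive throughout. We call a pair $e=(s,a)$ a *row* and write $P(e)$ for its transition distribution.

Exactly $\alpha N$ arms take action 1 at each step. Let $R(\pi)$ be the liminf average reward per arm of a policy $\pi$, and let $R^*$ be its maximum. The *optimality gap* of $\pi$ is $R^*-R(\pi)$. A *priority policy* activates arms in a fixed order of their states. Its *mean-field map* sends the empirical state distribution to its conditional mean one step later.

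### 3.2. LP relaxation

Let $\mathcal Y$ be the polytope of stationary state-action distributions of one arm, and let $c(s,a)=a$. The LP bound is
$$R^{\rm rel}(\alpha)=\max\{\langle r,y\rangle: y\in\mathcal Y,\ \langle c,y\rangle=\alpha\}\ \ge\ R^*.$$
The vertices of $\mathcal Y$ correspond to deterministic policies, and its edges join policies that differ at one state.

An instance is *regular* if, for some $\lambda$, the maximizers of $\rho=r-\lambda c$ over $\mathcal Y$ form an edge $[y^0,y^1]$, and $\alpha$ lies strictly between $\langle c,y^0\rangle$ and $\langle c,y^1\rangle$. Almost every $(r,\alpha)$ is regular. Indeed, for almost every $r$ the line $r-\mathbb Rc$ misses the normal cones of all faces of dimension at least two, and almost every $\alpha$ differs from the budget of every vertex.

A regular instance has a unique LP solution $y^*$, with state marginal $\mu^*$. It randomizes at exactly one state, the *neutral state* $\tilde s$. The price $\lambda$ is the slope of the concave function $R^{\rm rel}$ at $\alpha$. The Bellman equation for $\rho$ gives a number $g$ and a function $h$ such that
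$$d(s,a):=g+h(s)-\rho(s,a)-P(s,a)h\ \ge 0,\tag{1}$$
with equality exactly on the support of $y^*$.

A priority policy is *LP-Priority* if it ranks the states that $y^*$ always activates above $\tilde s$, and the other states below $\tilde s$. It satisfies GAP if all its mean-field trajectories converge to $\mu^*$, and UGAP if they converge uniformly.

### 3.3. Local stability

Let $\pi$ be any stationary single-armed policy that uses only rows in the support of $y^*$. Put $a_\pi(s)=\pi(1|s)$ and $\Delta=P(\tilde s,1)-P(\tilde s,0)$. Near $\mu^*$, every LP-Priority policy moves a deviation $x$ from $\mu^*$ by the linear map
$$x\Phi=xP_\pi-(xa_\pi)\Delta,\qquad x\in V:=\Big\{x:\sum_s x(s)=0\Big\}.$$
This map does not depend on the choice of $\pi$, and it has the same nonzero eigenvalues as the matrix $\Phi$ of [4, 8]. The instance is *stable* if the spectral radius of $\Phi$ is below 1, and *unstable* if it is above 1.

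By the matrix determinant lemma, $\det(I-z\Phi)=\det(I-zP_\pi|_V)\,G(z)$ for $|z|\le1$, where
$$G(z)=1+\sum_{k\ge1}G_kz^k,\qquad G_k=\Delta P_\pi^{k-1}a_\pi\in[-1,1].\tag{2}$$
The first factor has no zero in the closed unit disc. Hence the instance is unstable exactly when $G$ has a zero in $|z|<1$, and stable exactly when $G$ has no zero in $|z|\le1$.

### 3.4. Random instances

A random instance has three independent ingredients.

- The kernel is $P=(1-\eta)K+\eta/n$, where the $2n$ rows of $K$ are independent Dirichlet$(\theta,\dots,\theta)$ vectors. The restart probability $\eta$ lies in $[0,1/2]$. The case $\eta=0$ is the kernel law of [4], without their rounding of tiny entries.
- The budget $\alpha$ is uniform on $[0.1,0.9]$.
- The rewards $r(s,a)$ are independent, with a fixed density $\varphi$ satisfying Assumption 1.

**Assumption 1.** The function $\log\varphi$ is Lipschitz on $\mathbb R$, and $\mathbb E\exp(t_0|r(s,a)|)<\infty$ for some $t_0>0$.

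Examples are the Laplace and logistic laws, and any bounded law plus arbitrarily small Laplace noise. We rescale the rewards so that the Lipschitz constant is 1, which implies $\varphi\le1/2$.

The optimal edge and $\Phi$ are constant on an open interval of budgets around $\alpha$. Statements about $N$ arms refer to any fixed rational budget in this interval, and to those $N$ for which the number of activations is an integer.

### 3.5. Additional notation

We write "w.h.p." for "with probability tending to one as $n\to\infty$", and put $\kappa=n\theta$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

## 4. Main results: a zero–one law for local instability

**Theorem 1 (Sparse instances are unstable).** *Fix $\varepsilon>0$. Let $0<\theta\le n^{-1-\varepsilon}$, and let $\eta=0$ or, more generally, $\eta\to0$. Then w.h.p. the random instance is unstable.*

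The next proposition translates instability into lower bounds.

**Proposition 1 (Consequences of instability).** *Almost surely, the random instance is either stable or unstable. For almost every unstable instance there are $c_0,C>0$ such that the following hold, the first two for all large $N$.*

(a) $c_0/\sqrt N\le R^{\rm rel}-R^*\le C/\sqrt N$.

(b) *Every priority policy has optimality gap at least $c_0/\log N$.*

(c) *No LP-Priority policy satisfies GAP.*

Part (a) is known: the upper bound is attained by the ID policy of [4], and the lower bound is due to [8]. Part (c) was observed in [4]. The Appendix proves the proposition under our definitions. By contrast, a stable instance has $R^{\rm rel}-R^*=O(\exp(-c_0N))$ [8, Theorem 1].

When $\eta=1/\tau$, every single-armed policy contracts total variation distance by a factor $1-1/\tau$ per step. Even then, stability is very rare.

**Theorem 2 (Stability under fast mixing).** *Fix $\varepsilon>0$ and let $0<\theta\le n^{-1-\varepsilon}$. There are $c_0,C,\tau_0>0$, depending only on $\varepsilon$ and $\varphi$, such that for each fixed $\tau\ge\tau_0$ and $\eta=1/\tau$,*
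$$\tau^{-C\tau}\le\liminf_{n\to\infty}\mathbb P(\text{stable})\le\limsup_{n\to\infty}\mathbb P(\text{stable})\le\tau^{-c_0\tau}.$$

Finally, the sparsity exponent in both theorems is the best possible.

**Theorem 3 (The threshold exponent is sharp).** *Fix $\varepsilon>0$ and let $\theta\ge n^{-1+\varepsilon}$. Then w.h.p. the random instance is stable and every LP-Priority policy satisfies UGAP.*

For $n=10$ the threshold $1/n$ equals $0.1$. Of the three values $\theta=1,\ 0.2,\ 0.05$ simulated in [4], only the last lies below it, and that is where 20% instability was found.

## 5. A meta-theorem for randomly labeled instances and the proof

### 5.1. Meta-theorem

Fix any positive kernel $P$, and draw $r$ and $\alpha$ as in Section 3.4. In Sections 5–7 we call the two options at a state *moves*, and decide at random which one is active. That is, we draw *labels* $\sigma\in\{0,1\}^n$ uniformly and replace $c$ by
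$$c_\sigma(s,a)=a\oplus\sigma(s).$$
When $P$ has i.i.d. rows, this does not change the law of the instance.

Let $y^0$ and $y^1$ be the endpoints of the optimal edge that use moves 0 and 1 at $\tilde s$, and put $\omega=y^1-y^0$. Let $\pi^0$ be the policy of $y^0$, and define
$$\Delta_k=\big(P(\tilde s,1)-P(\tilde s,0)\big)P_{\pi^0}^{k-1}.$$
These objects depend only on $P$ and the optimal edge. With $\pi=\pi^0$, formula (2) becomes
$$G_k=(-1)^{\sigma(\tilde s)}\sum_v\Delta_k(v)\,c_\sigma(v,\pi^0(v)).\tag{3}$$

**Definition 1 (Trail).** An $(L,w,\delta)$-trail is a sequence of distinct states $v_1,\dots,v_L\ne\tilde s$ such that $|\Delta_k(v_k)|\ge w$ for all $k$, and $|\Delta_i(v_k)|\le\delta/L$ for all $i<k$.

Thus the label of $v_k$ moves $G_k$ noticeably and hardly moves the earlier coefficients.

**Theorem 4 (Meta-theorem on instability).** *For every $L\ge3$ and $w\in(0,1]$ there is $\delta>0$ with the following property. For every $n$, every positive kernel $P$ and every $\Lambda>0$,*
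$$\mathbb P\big(\text{not unstable},\ |\lambda|\le\Lambda,\ \text{an }(L,w,\delta)\text{-trail exists}\big)\le\frac1q\exp\!\Big(-qL+\frac{C}{w^2}\log^4\frac Lw\Big),$$
*where $q=1/(1+\exp(2\Lambda))$ and $C$ is an absolute constant.*

### 5.2. Two lemmas; proof of Theorem 4

Let $\mathbb P'$ be the law under which $\alpha$ is uniform on $(0,1)$. Then $\mathbb P\le\frac54\mathbb P'$.

**Lemma 1 (Conditional law of the labels).** *Under $\mathbb P'$, the conditional probability of $\sigma$ given $(\rho,\lambda,y^*)$ is proportional to*
$$\langle c_\sigma,\omega\rangle^2\prod_{e}\varphi\big(\rho(e)+\lambda c_\sigma(e)\big).\tag{4}$$

The labels are therefore independent apart from one quadratic factor.

**Lemma 2 (Few series are zero-free).** *For $L\ge3$ and $w\in(0,1]$ there is $\delta\in(0,w/2]$ with the following property. Consider a family of series $1+\sum_kG_kz^k$ with $G_k\in[-1,1]$ and no zero in $|z|<1$. Suppose that any two members $G,G'$ have an index $k\le L$ such that*
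$$|G_k-G_k'|\ge w/2\quad\text{and}\quad|G_i-G_i'|\le\delta\ \text{ for all }i<k.$$
*Then the family has at most $\exp(Cw^{-2}\log^4(L/w))$ members.*

*Proof of Theorem 4.* Take $\delta$ from Lemma 2 and work under $\mathbb P'$. Condition on $(\rho,\lambda,y^*)$. This determines whether $|\lambda|\le\Lambda$ and whether a trail exists. Suppose both hold. Choose the lexicographically first trail, and condition also on all labels off the trail.

Consider two labelings of the trail that first differ at $v_k$. By (3), their coefficients differ by at most $\delta$ before index $k$, and by at least $w-\delta$ at index $k$. By Lemma 2, at most $\exp(Cw^{-2}\log^4(L/w))$ labelings give an instance that is not unstable.

It remains to bound the probability of one labeling. Flipping a label changes the product in (4) by a factor of at most $\exp(2\Lambda)$. So the product alone defines a law $\mathbb Q$ of independent labels, each value having probability in $[q,1-q]$. Write
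$$Z=\langle c_\sigma,\omega\rangle=\gamma_0+\sum_{k=1}^L\gamma_k\big(\sigma(v_k)-\mathbb E_{\mathbb Q}\sigma(v_k)\big).$$
Then $Z^2\le(L+1)\sum_{k\ge0}\gamma_k^2$ and $\mathbb E_{\mathbb Q}Z^2\ge q(1-q)\sum_{k\ge0}\gamma_k^2$. By Lemma 1, each labeling has conditional probability at most $(L+1)(1-q)^{L-1}/q$. Multiplying by the number of labelings and by $5/4$, and enlarging $C$, proves the theorem. ∎

### 5.3. Proof of Lemma 1

Fix $\sigma$ and an edge $E=[y^0,y^1]$ whose endpoints use moves 0 and 1 at a state $s$. Put $j=(s,1)$, so that $\omega(j)=y^1(j)>0$. Let $\mathcal C_E$ be the set of $\rho$ whose set of maximizers over $\mathcal Y$ is $E$. It lies in the hyperplane $\langle\rho,\omega\rangle=0$, which we parametrize by the coordinates $\rho_{-j}$.

If $\langle c_\sigma,\omega\rangle=0$, no regular instance has optimal edge $E$. Otherwise, the map
$$(\rho,\lambda,t)\mapsto(r,\alpha)=\big(\rho+\lambda c_\sigma,\ \langle c_\sigma,y^0+t\omega\rangle\big)$$
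is an affine bijection from $\mathcal C_E\times\mathbb R\times(0,1)$ onto the regular instances with optimal edge $E$.

To compute its Jacobian, apply the volume-preserving shear $r\mapsto(r_{-j},\langle r,\omega\rangle/\omega(j))$. The image of $r$ becomes
$$\big(\rho_{-j}+\lambda(c_\sigma)_{-j},\ \lambda\langle c_\sigma,\omega\rangle/\omega(j)\big).$$
Since $\partial\alpha/\partial t=\langle c_\sigma,\omega\rangle$, the Jacobian is $\langle c_\sigma,\omega\rangle^2/\omega(j)$.

The joint density of $(\sigma,E,\rho_{-j},\lambda,t)$ is therefore $2^{-n}/\omega(j)$ times (4). Its domain does not depend on $\sigma$, and $(E,t)$ carries the same information as $y^*$. ∎

### 5.4. Proof of Lemma 2

Write $\log G(z)=\sum_{k\ge1}b_kz^k$. Then $b_k-G_k$ is a fixed polynomial in $G_1,\dots,G_{k-1}$. By uniform continuity we can choose $\delta$ so that any two members satisfy $|b_k-b_k'|\ge w/4$ for some $k\le L$. Put $\varrho=1-1/L$. Since $\varrho^L\ge1/4$, the vectors $\beta=(\varrho^kb_k)_{k\le L}$ are $w/16$-separated in the maximum norm.

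Let $u(t)=\log|G(\varrho\exp(it))|$. Because $G$ has no zero, $u$ has mean $\log|G(0)|=0$. Also $u\le\log L$, so $|u|$ has mean at most $2\log L$. Moreover,
$$\beta_k=\frac1\pi\int_0^{2\pi}u(t)\cos kt\,dt.$$
Hence $\beta$ is the expectation of a random vector $\pm M(\cos kt)_{k\le L}$, with $M=4\log L$ and a suitable law for the sign and for $t$.

Let $\epsilon=w/80$, and average $J=\lceil2M^2\epsilon^{-2}\log(4L)\rceil$ independent copies of this vector. By Hoeffding's inequality and a union bound over $k$, some realization of the average is within $\epsilon$ of $\beta$. Rounding each $t$ to a grid of mesh $\epsilon/(ML)$ costs at most another $\epsilon$.

There are at most $(CML/\epsilon)^J$ rounded averages. Since $4\epsilon<w/16$, distinct members receive distinct ones. This gives the bound. ∎

## 6. Proof of Theorem 1 (Sparse instances are unstable)

Throughout this section $\kappa\le n^{-\varepsilon}$. The lemmas allow any $\eta\in[0,1/2]$, so that Section 7 can reuse them.

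### 6.1. Skeleton of the kernel

By the stick-breaking representation [16], each row of $K$ is $\sum_{i\ge1}W_i\delta_{T_i}$. The *targets* $T_i$ are uniform on $[n]$. The *sticks* are $W_i=V_i\prod_{j<i}(1-V_j)$, where $V_i\sim{\rm Beta}(1,\kappa)$. All the $T_i$ and $V_i$ are independent.

Let $\xi=\exp(-\log^2n)$. In each row, keep the sticks in order until the remaining mass is at most $\xi$, and draw an edge to each kept target. We call the resulting multigraph the *skeleton*. The variables $-\kappa\log(1-V_i)$ are standard exponentials. So each row has one edge plus a Poisson$(\nu)$ number of *extra edges*, where $\nu=\kappa\log^2n\le n^{-\varepsilon/2}$ for large $n$.

Fix a depth $L$. The *exploration* from $s$ is the breadth-first search that reveals both rows of every state at distance less than $L$ from $s$. A *collision* is an edge whose target was already discovered. We call $s$ a *diamond* if two shortest paths from $s$, of length at most $L$ and starting with different moves, end at the same state. Put
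$$m=\lceil2/\varepsilon\rceil,\qquad\bar\mu(s)=\max_{y\in\mathcal Y}\big(y(s,0)+y(s,1)\big).$$

### 6.2. Lemmas verifying the conditions of the meta-theorem; proof of Theorem 1

**Lemma 3 (Local structure).** *Fix $L$.*

(i) *W.h.p., no exploration has more than $m$ extra edges, more than one collision, or both an extra edge and a collision.*

(ii) *The number of diamonds is bounded in probability, and the maximum of $\bar\mu$ over diamonds tends to 0 in probability.*

(iii) *If $\eta>0$ is fixed, then $\max_s\bar\mu(s)\to0$ in probability.*

**Lemma 4 (Bounded price).** *The price $\lambda$ is bounded in probability. If $\eta>0$ is fixed, then w.h.p. $|\lambda|\le\Lambda_0$, where $\Lambda_0$ depends only on $\varphi$.*

**Lemma 5 (Existence of a trail).** *Fix $L,\Lambda,\delta$ and $w$, and suppose that $w\le2^{-m-1}(1-\eta)^L$ for large $n$. Then the probability that $|\lambda|\le\Lambda$ and no $(L,w,\delta)$-trail exists tends to 0.*

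*Proof of Theorem 1.* Take $w=2^{-m-2}$, which does not depend on $L$. For fixed $L$ and $\Lambda$, Theorem 4 and Lemma 5 give
$$\limsup_n\mathbb P(\text{not unstable})\le\limsup_n\mathbb P(|\lambda|>\Lambda)+\frac1q\exp\!\Big(-qL+\frac C{w^2}\log^4\frac Lw\Big).$$
Let $L\to\infty$, and then let $\Lambda\to\infty$ using Lemma 4. ∎

### 6.3. Proof of Lemma 3

Stop an exploration once it finds more than $m$ extra edges. It then reveals a bounded number of edges, each of which is a collision with conditional probability $O(1/n)$. The three events in (i) have probabilities $O(\nu^{m+1})$, $O(n^{-2})$ and $O(\nu/n)$. All three are $o(1/n)$, so a union bound proves (i). The exploration of a diamond has a collision, so the expected number of diamonds is $O(1)$.

Fix $L'\ge L$. Let $bn$ be the largest number of states that have paths of length at most $L'$ to a common state. Depth-$L'$ explorations from two independent uniform states meet with probability $o(1)$, and this probability is at least $\mathbb Eb^2$. Hence $b\to0$ in probability.

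Apply (i) at depth $L'$. The only collision in the exploration of a diamond $s$ lies on a shortest path. So every explored edge goes from one level to the next, and the explored graph is acyclic. To return to $s$ within $L'$ steps, an arm must use a discarded stick or restart in one of at most $bn$ states. This has probability at most $L'(\xi+b)$. By Kac's return-time formula, w.h.p. $\bar\mu(s)\le2/L'$ for all diamonds. Since $L'$ is arbitrary, (ii) follows.

For (iii), looking back to the last restart gives $\bar\mu(s)\le(1-\eta)^{L'}+L'\xi+b$ for every $s$. ∎

### 6.4. Proof of Lemma 4

Let $\bar R=\max_{y\in\mathcal Y}\langle|r|,y\rangle$. The function $R^{\rm rel}$ is concave and bounded by $\bar R$ in absolute value on $[0,1]$. Hence $|\lambda|\le20\bar R$, and it suffices to bound $\bar R$.

Choose $M>0$ with $4\,\mathbb E\exp(t_0(|r(e)|-M))\le1/2$. Consider skeleton paths whose edges start at distinct states. Give such a path the *score* $S=\sum(|r(e)|-M)$, summed over its rows. A state has at most 4 outgoing edges on average. Thus
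$$\mathbb E\sum\exp(t_0S)\le2^{-k}\tag{5}$$
when the sum runs over paths of length $k$ from a given state. It also holds when the sum runs over all cycles of length $k$, because closing a cycle costs a factor $1/n$.

Let $\psi(s)\ge0$ be the best score of a path from $s$, allowing the empty path, and let $\bar\psi$ be the average of $\psi$ over states. Let $\Xi$ be the sum of $|r(e)|$ over rows that lie on cycles of positive score. By (5),
$$\mathbb E\psi(s)\le1/t_0,\qquad\mathbb E\,\Xi\le\sum_k(Mk+1/t_0)2^{-k}.$$

Let $r'$ equal 0 on the rows counted in $\Xi$, and $|r|$ on all other rows. With $r'$ in place of $|r|$, no cycle has positive score. The best score $\psi'(s)$ of an arbitrary walk from $s$ therefore satisfies $0\le\psi'\le\psi$, and
$$r'(s,a)-M\le\psi'(s)-K(s,a)\psi'+\xi n\bar\psi.$$
For $y\in\mathcal Y$, stationarity shows that the $y$-average of $\psi'(s)-K(s,a)\psi'$ is at most $\eta\bar\psi$. Hence
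$$\bar R\le M+(\eta+n\xi)\bar\psi+\Xi\max_s\bar\mu(s).\tag{6}$$
This proves the first claim.

For the second, let $\psi_k(s)$ be the best score over paths of length at most $k$, capped at $k$. By (5), $\mathbb E(\psi-\psi_k)\to0$ as $k\to\infty$, uniformly in large $n$. For fixed $k$, the explorations from two given states can be coupled with independent ones w.h.p. So the average of $\psi_k$ has vanishing variance. It follows that w.h.p. $\bar\psi\le1/t_0+1$. By (6) and Lemma 3(iii), we may take $\Lambda_0=20(M+1/t_0+2)$. ∎

### 6.5. Proof of Lemma 5

The only obstacle to a trail is that $\tilde s$ may be a diamond. To exclude this, we need the discarded sticks near a diamond to have a negligible effect on (1). This takes an argument, because $h$ can be exponentially large when $\eta=0$.

**Lemma 6 (Discarded sticks are negligible).** *Fix $L$ and $\Lambda$. W.h.p., if $|\lambda|\le\Lambda$, then every row $e$ explored from a diamond satisfies $|K(e)h-h(T_1(e))|\le1/n$.*

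*Proof of Lemma 5.* Work on the event of Lemma 3(i).

**Step 1: Constructing the trail.** In the exploration from $\tilde s$, the branch under one of the two moves contains no collision. Take that move and then follow $\pi^0$, always along the heaviest kept stick. This visits states $v_1,\dots,v_L$ at distances $1,\dots,L$ from $\tilde s$. A row with $j$ extra edges has a kept stick of weight at least $(1-\xi)2^{-j}$. So the path has weight at least $(1-\xi)^L2^{-m}$.

Consider the two walks with kernel $K$ that start with the two moves at $\tilde s$ and then follow $\pi^0$. The vector $\Delta_k$ is $(1-\eta)^k$ times the difference of their laws at time $k$. Each walk leaves the skeleton within $L$ steps with probability at most $L\xi$. Hence $|\Delta_i(v_k)|\le L\xi$ for $i<k$. Also $|\Delta_k(v_k)|\ge w$ for large $n$, unless the other walk can reach $v_k$ at time $k$ along the skeleton.

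So there is a trail unless $\tilde s$ is a diamond whose two paths use only rows in the support of $y^*$.

**Step 2: A diamond forces a near-tie.** Let the rows of these two paths be $e_0,\dots,e_{k-1}$ and $e_0',\dots,e'_{k-1}$. Iterate the equality in (1) along each path, using Lemma 6, and subtract. The paths have the same length and endpoints, so all terms involving $g$ and $h$ cancel, leaving
$$\Big|\sum_{i<k}(1-\eta)^i\big(\rho(e_i)-\rho(e_i')\big)\Big|\le\frac{2L}n.$$
With $s=\tilde s$, this has the form
$$|r(s,1)-B-\beta\lambda|\le2L/n,\tag{7}$$
where $B$ is a linear combination of other rewards, and $\beta\in[-L,L]$ is determined by the paths and the labels.

**Step 3: Near-ties are unlikely.** Condition on $K$, its skeleton and $\sigma$. Fix a diamond $s$ and one of its boundedly many pairs of paths. Put $u=\bar\mu(s)^{1/3}$. By Lemma 3(ii) we may assume $u<0.1$.

Let $\lambda^\circ(\cdot)$ be the right derivative of the LP value after $r(s,1)$ is replaced by 0. Except with probability $O(u)$ we have $|r(s,1)|\le1/u$. In that case the replacement changes the LP value by at most $u^2$ at every budget. Comparing difference quotients of the two concave value functions gives
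$$\lambda^\circ(\alpha+u)-2u\le\lambda\le\lambda^\circ(\alpha-u)+2u.$$
Since $\lambda^\circ$ is monotone, the part of this interval in $[-\Lambda,\Lambda]$ has length at most $(5\Lambda+4)u$ on average over $\alpha$.

Consequently, (7) and $|\lambda|\le\Lambda$ confine $r(s,1)$ to an interval that is independent of $r(s,1)$ and has expected length $O(u+1/n)$. Since $\varphi$ is bounded, this has probability $O(u+1/n)$. Summing over diamonds and using Lemma 3(ii) completes the proof. ∎

### 6.6. Proof of Lemma 6

Put $H=h-\min h$. W.h.p., $|\lambda|\le\Lambda$ implies $\max_e|\rho(e)-g|\le n$. Then (1) gives, for all $s$ and $a$,
$$P(s,a)H\le H(s)+n,\qquad H(s)\le n+P(s,\pi^0(s))H.\tag{8}$$

The first targets form a uniformly random 2-out multigraph, independent of the sticks. We use two known facts about it, each holding w.h.p.

- It has a closed strongly connected set $A$, reachable from every state, with $|A|/n\to0.7968\ldots$ [17; see also 18].
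- All its finite distances are $O(\log n)$ [18].

**Step 1: $H$ is polynomially bounded on $A$.** For $\kappa\le1$ we have $\mathbb EW_1^{-1/2}\le2$. Fix a shortest path from each state to each state of $A$. By Markov's inequality and a union bound, w.h.p. the product of $W_1/2$ along each of these paths is at least $n^{-C}$. Iterating the first inequality of (8) from a state where $H=0$ gives $\max_AH\le n^C$.

Let $t(v)$ be the expected time to hit $A$ from $v$ under $\pi^0$, and let $t_{\max}=\max_vt(v)$. The second inequality of (8) gives
$$H(v)\le n^C+n\,t(v).\tag{9}$$

**Step 2: A crude bound on $t_{\max}$.** Whether a given set is closed and strongly connected depends only on the first targets of its own rows. There is at most one such set of size at least $0.79n$. So after conditioning on $A$, all other targets and all sticks keep their joint law.

For a row $e$ outside $A$, the mass $K(e,A)$ has law ${\rm Beta}(\theta|A|,\theta(n-|A|))$. Thus $\mathbb P(K(e,A)\le x)\le Cx^{0.79\kappa}$ for $x\le1/2$. Take $x=n^{-1.3/\kappa}$. Since $0.79\cdot1.3>1$, a union bound gives, w.h.p., the first of the inequalities
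$$t_{\max}\le2n^{1.3/\kappa},\qquad\eta\,t_{\max}\le2.\tag{10}$$
The second holds because $P(e,A)\ge0.79\eta$.

**Step 3: A walk from a diamond is rarely trapped outside $A$.** Consider the states whose exploration along first targets is acyclic and has a collision. Their expected number is $O(1)$. By Lemma 3(i), w.h.p. they include all diamonds, and all rows explored from diamonds have $1-W_1\le\xi$.

Fix such a state. Condition on $A$, on the first targets in $A$, and on this exploration. Let $\mathcal N$ be the set of discovered states, and fix an explored row $e$.

Consider walks that begin with row $e$, use any moves and any sticks, and do not step into $A$. Stop a walk the first time an unrevealed target lies in $\mathcal N$ or at an earlier state of the walk. Let $\ell(e)$ be the sum, over stopped walks, of the product of their sticks. Each stopped walk consists of one of boundedly many revealed initial segments, followed only by unrevealed targets.

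Let $p=3\kappa/4$. Since $\mathbb E(1-V_i)^p=\kappa/(\kappa+p)$, we have $\mathbb E\sum_iW_i^p\le(\kappa+p)/p=7/3$. An unrevealed target avoids $A$ with probability at most $0.21$, and each state has two moves. Using $(\sum x_i)^p\le\sum x_i^p$, we get
$$\mathbb E\,\ell(e)^p\le C\sum_{k\ge0}\Big(2\cdot0.21\cdot\frac73\Big)^k\frac{|\mathcal N|+k}n=O(1/n),$$
because the ratio of the series is $0.98$. By Markov's inequality, $\ell(e)\le n^{-1.32/\kappa}$ except with conditional probability $O(n^{-0.01})$. Together with (10), this shows that w.h.p. all rows explored from diamonds satisfy
$$\ell(e)\,t_{\max}\le2n^{-0.02/\kappa}.\tag{11}$$

**Step 4: Combining the bounds.** The revealed graph is acyclic. So within $n$ steps, a walk from $e$ hits $A$, restarts, or is stopped. Let $\ell_i$ be the probability of being stopped first, given that the walk begins with stick $i$ and then follows $\pi^0$. Then $\sum_iW_i\ell_i\le\ell(e)$, and by (10),
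$$t(T_i)\le n+(n\eta+\ell_i)t_{\max}\le3n+\ell_it_{\max}.$$
Now (9) and $1-W_1\le\xi$ give
$$|K(e)h-h(T_1)|\le\sum_{i\ge2}W_i\big(H(T_i)+H(T_1)\big)\le n^C\big(\xi+\ell(e)t_{\max}\big).$$
By (11), the right side is at most $1/n$ for large $n$. ∎

## 7. Proof of Theorem 2 (Stability under fast mixing)

Take $\Lambda=\Lambda_0$ from Lemma 4, so that $q$ does not depend on $\tau$.

**Upper bound.** Let $L=\lfloor\tau\log\tau/8\rfloor$. Then $(1-\eta)^L\ge\tau^{-1/4}$, so Lemma 5 applies with $w=2^{-m-1}\tau^{-1/4}$. Theorem 4 gives
$$\limsup_n\mathbb P(\text{stable})\le q^{-1}\exp\big(-qL+C\sqrt\tau\log^4\tau\big).$$
This is at most $\tau^{-c_0\tau}$ for large $\tau$.

**Lower bound.** Let $L=\lceil\tau\log(4\tau)\rceil$ and work under $\mathbb P'$. Let $F$ be the set of states other than $\tilde s$ that the two walks of Section 6.5 can visit along the skeleton within $L$ steps. On the event of Lemma 3(i), $|F|\le(m+2)L$.

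Condition on the kernel and its skeleton, on $(\rho,\lambda,y^*)$, and on the labels outside $F$. These determine the event $\mathcal B$ that

- $|F|\le(m+2)L$,
- $|\lambda|\le\Lambda$, and
- every labeling of $F$ gives a budget $\langle c_\sigma,y^*\rangle\in[0.1,0.9]$.

Relabeling $F$ changes the budget by at most $|F|\max_s\bar\mu(s)$. By Lemmas 3 and 4, $\mathcal B$ holds w.h.p. when $\alpha\in[0.2,0.8]$. Hence $\mathbb P'(\mathcal B)\ge0.6-o(1)$.

Consider the labeling of $F$ that makes $c_\sigma(v,\pi^0(v))$ constant on $F\cup\{\tilde s\}$. For this labeling, $|G_k|\le L\xi$ for $k\le L$. For every labeling, $|G_k|\le(1-\eta)^k$, so $\sum_{k>L}|G_k|\le1/4$ and $|G(1)|\le\tau$. For large $n$, our labeling therefore has $|G-1|\le1/2$ on the closed unit disc, and it is stable.

We now evaluate the quadratic factor in (4). Let $a(v)=c_\sigma(v,\pi^0(v))$ and $b=\sum_{k\ge0}(P_{\pi^0}^ka-\langle c_\sigma,y^0\rangle)$. The quantity
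$$c_\sigma(s,a')-\langle c_\sigma,y^0\rangle+P(s,a')b-b(s)$$
vanishes whenever $a'=\pi^0(s)$. Averaging it under $y^1$ gives
$$\langle c_\sigma,\omega\rangle=(-1)^{\sigma(\tilde s)}\,y^1(\tilde s,1)\,G(1).$$
So the quadratic factor is proportional to $G(1)^2$. On $\mathcal B$, Lemma 1 gives our labeling conditional probability at least $q^{(m+2)L}/(4\tau^2)$, and its budget lies in $[0.1,0.9]$. Therefore
$$\liminf_n\mathbb P(\text{stable})\ge\frac{0.6\,q^{(m+2)L}}{4\tau^2}\ge\tau^{-C\tau}.\qquad∎$$

## 8. Proof of Theorem 3 (The threshold exponent is sharp)

We may assume $\varepsilon\le1$. Here $\kappa\ge n^\varepsilon$, and we write ${\rm sp}(f)=\max f-\min f$. All the estimates below hold w.h.p.

**Step 1: Concentration of the rows.** For a fixed set $U$, the Beta variable $K(e,U)$ satisfies $\mathbb P\big(\big|K(e,U)-|U|/n\big|>x\big)\le2\exp(-2\kappa x^2)$ [19]. Given $r$, there are $O(n^2)$ sets of the forms
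$$\{s\},\qquad\{r(\cdot,0)>x\}\cup\{r(\cdot,1)>x'\},\qquad\{r(\cdot,1)-r(\cdot,0)>x\}.$$
So for all these sets and all rows,
$$\big|K(e,U)-|U|/n\big|\le n^{-\varepsilon/3}.\tag{12}$$

**Step 2: All policies mix quickly.** Let $Z$ be the $2n\times n$ matrix with rows $z_e=K(e)-1/n$. Each $z_e$ has covariance at most $I/(n\kappa)$, and (12) gives $\|z_e\|_2^2\le2n^{-\varepsilon/3}$.

For independent positive semidefinite $n\times n$ matrices $X_e$ of norm at most $B$, the matrix Chernoff bound [20, Theorem 5.1.1] gives $\mathbb E\|\sum X_e\|\le2\|\sum\mathbb EX_e\|+B\log n$. Apply it to $z_e^\top z_e$, replaced by zero when its norm exceeds $2n^{-\varepsilon/3}$. Markov's inequality then yields $\|Z\|\le n^{-c_0}$.

Thus $\|xP_\pi\|_2\le n^{-c_0}\|x\|_2$ for all $x\in V$ and all randomized stationary policies $\pi$. Let $\beta_k$ be the largest total variation distance between two rows of $P_\pi^k$, over all such $\pi$. Then $\beta_k\le\min(1,n^{1/2-c_0k})$, so $\sum_{k\ge0}\beta_k\le C$.

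**Step 3: The optimal policy is nearly greedy.** Let $f(s)=\max_a\rho(s,a)$. Its span is $O(\log n)$, and (12) applies to its level sets. So $P(e)f$ varies by at most $n^{-c_0}$ across rows.

By (1), $g+h(s)-f(s)$ lies between $P(s,0)h$ and $P(s,1)h$. Hence $h-f=P_\pi(h-f)+P_\pi f-g$ for some randomized policy $\pi$. Iterating gives
$${\rm sp}(h-f)\le\sum_k\beta_k\,{\rm sp}(P_\pi f)\le Cn^{-c_0}.$$
Therefore $P(e)h$ also varies by at most $Cn^{-c_0}$ across rows.

Let $P_*$ and $a_*$ be the transition matrix and activation probabilities of $y^*$. By (1), $a_*$ lies between the indicators of the two sets $\{r(\cdot,1)-r(\cdot,0)>\lambda\pm Cn^{-c_0}\}$. Since $\varphi$ is bounded, the Dvoretzky–Kiefer–Wolfowitz inequality shows that these sets differ in a polynomially small fraction of the states. By (12), $P(e)a_*$ varies by $o(1)$ across rows. With $\Delta^s=P(s,1)-P(s,0)$, Step 2 now gives
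$$\sum_{k\ge1}\Gamma_k\le\frac12,\qquad\text{where }\Gamma_k=\max_s|\Delta^sP_*^{k-1}a_*|.$$
By (2), $G$ has no zero in the closed unit disc, so the instance is stable.

**Step 4: UGAP.** Let $\mu^*+x_t$ be a mean-field trajectory of an LP-Priority policy. Its activation probabilities and $a_*$ are threshold rules for the same order, so their difference has the same sign at all states. The budget constraint then gives
$$x_{t+1}=x_tP_*-(x_ta_*)\bar\Delta_t,$$
where $\bar\Delta_t$ is a convex combination of the vectors $\Delta^s$.

Let $M_t$ be the supremum of $|x_ta_*|$ over initial distributions. Then $M_t\le\beta_t+\sum_{k=1}^t\Gamma_kM_{t-k}$, so $\sum_tM_t<\infty$. Finally,
$$\|x_t\|_1\le2\beta_t+2\sum_{k=1}^t\beta_{k-1}M_{t-k}\to0,$$
uniformly in the initial distribution. ∎

## 9. Conclusion and discussions

The instability observed in [4] becomes the typical behavior of sparse restless bandits as the state space grows. On almost all such instances, the $O(1/\sqrt N)$ distance to the LP bound cannot be improved by any policy, and cannot be matched by any priority policy.

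Several questions remain open. We do not treat the critical window $n\theta=\Theta(1)$, where we expect a limiting probability strictly between 0 and 1. Assumption 1 covers arbitrarily small perturbations of uniform rewards, but not the exactly uniform or Dirichlet rewards simulated in [4]. The $\Omega(1/\sqrt N)$ bound concerns the distance to the LP value, so an analysis against a tighter benchmark could still certify a smaller optimality gap. Finally, we do not know whether the $\Omega(1/\log N)$ gap of priority policies is typically bounded away from zero.

## Appendix. Proof of Proposition 1

Constants in this appendix depend on the instance.

**Genericity.** For a deterministic policy $\pi$ and a state $s$, let $B$ be the map $x\mapsto xP_\pi-(xa_\pi)\Delta^s$ on $V$. These finitely many maps include $\Phi$ and the linear part of every affine piece of every mean-field map.

Both $\det B$ and $\det(I-B\otimes B)$ are polynomials in $K$. The first is nonzero when $K(v,a)=\delta_v$ for all rows, and the second is nonzero when $K$ is uniform. So almost surely every $B$ is invertible and has no eigenvalue of modulus 1. In particular, the instance is stable or unstable. Assume it is unstable.

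**Dynamics of $N$ arms.** Let $X_t$ and $Y_t$ be the empirical state and state-action distributions under a policy $\pi$. Put $x_t=X_t-\mu^*$ and $D_t=\langle d,Y_t\rangle$. Since $R^{\rm rel}=g+\lambda\alpha$, summing (1) over time gives
$$\gamma:=R^{\rm rel}-R(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb ED_t.$$
The mass of $Y_t$ outside the support of $y^*$ is at most $CD_t$. The budget constraint therefore gives
$$x_{t+1}=x_t\Phi+u_t+Z_{t+1},\qquad\|u_t\|\le CD_t.\tag{13}$$
Given the past and the current actions, $Z_{t+1}$ is an average of $N$ independent, bounded, centered vectors.

Choose an eigenvalue $\zeta$ with $|\zeta|>1$, and a nonconstant complex vector $f$ with $x\Phi f=\zeta xf$ on $V$. Put $F_t=x_tf$ and $\epsilon_t=Z_tf$. Since $P$ is positive, the conditional moments satisfy $\mathbb E|\epsilon_t|^2\ge c_0/N$ and $\mathbb E|\epsilon_t|^4\le C/N^2$. By Hölder's inequality, $\mathbb E|z+\epsilon_t|\ge\frac12\mathbb E|\epsilon_t|\ge c_0/\sqrt N$ for every $z\in\mathbb C$.

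**Part (a).** By (13), the conditional mean of $|F_{t+1}|$ is at least
$$\max\Big(|\zeta||F_t|-CD_t,\ \frac{c_0}{\sqrt N}\Big)\ge|F_t|-CD_t+\Big(1-\frac1{|\zeta|}\Big)\frac{c_0}{\sqrt N}.$$
Since $F_t$ is bounded, averaging over time gives $\gamma\ge c_0/\sqrt N$ for every policy. For the upper bound, the proof of [4, Theorem 2] shows $\gamma\le C/\sqrt N$ for the ID policy whenever $P_*$ is an aperiodic unichain. That holds here because $P$ is positive.

**Part (b).** Split $V$ into the expanding and contracting subspaces of $\Phi$, with norms in which $\Phi$ strictly expands and strictly contracts them. By (13), the bounded function $\|x_+\|-\|x_-\|$ has drift at least $c_0\|x_t\|-CD_t-C/\sqrt N$. Hence
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|\le C\big(\gamma+N^{-1/2}\big).\tag{14}$$

Under a priority policy, $D_t=D(X_t)$ for a Lipschitz function $D$ that does not depend on $N$. If $D(\mu^*)>0$, then (14) forces $\gamma\ge c_0$ for large $N$. Otherwise the policy is LP-Priority, and $D$ vanishes on a neighborhood $U$ of $\mu^*$.

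In the latter case, let $T=\lceil C\log N\rceil$ and $S=F_t+\sum_{k=1}^T\zeta^{-k}\epsilon_{t+k}$. Conditionally on the past,
$$\mathbb E|S|^2\ge|F_t|^2+c_0/N,\qquad(\mathbb E|S|^4)^{1/4}\le|F_t|+C/\sqrt N.$$
By the Paley–Zygmund inequality, $|S|\ge c_0/\sqrt N$ with probability at least $c_0$. But if $X_t,\dots,X_{t+T-1}$ all lie in $U$, then $S=\zeta^{-T}F_{t+T}$, which is $o(1/\sqrt N)$ when the constant in $T$ is large.

So each window of $T$ steps contains a time outside $U$ with probability at least $c_0$. The left side of (14) is then at least $c_0/T$, which gives $\gamma\ge c_0/\log N$ for large $N$. Subtracting the upper bound in (a) proves (b).

**Part (c).** A mean-field trajectory that converges to $\mu^*$ eventually stays in $U$, where $F_{t+1}=\zeta F_t$. It must therefore reach the proper affine subspace $\{F=0\}$. Since every affine piece is invertible, the initial distributions that do so form a null set. ∎
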